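# Short Proofs for Monotone Submodular Multiway Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone submodular multiway partition (Mono-Sub-MP) asks for a partition of a ground set into $k$ parts, each containing a prescribed terminal, that minimizes the sum of a monotone submodular function over the parts. Bi, Chandrasekaran, and Joshi proved that the problem has a $4/3$-approximation and that a $(10/9-\epsilon)$-approximation needs exponentially many oracle queries. We give short, elementary proofs of both statements, and both come out stronger. The upper bound follows from the inequality $x(1-x)\le\min\{x,1/4\}$ and gives the factor $4/3-1/(3k)$. The lower bound follows by hiding a random orientation of a complete multigraph, without the symmetry gap machinery. It gives $10/9$ with only three terminals, and it approaches $4-2\sqrt2>1.1715$ as the number of terminals grows.

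## 1 Introduction

Let $V$ be a set of $n$ elements. We call $f:2^V\to\mathbb R_{\ge0}$ *submodular* when $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B\subseteq V$, and *monotone* when $A\subseteq B$ implies $f(A)\le f(B)$. An instance of Mono-Sub-MP consists of an evaluation oracle for a monotone submodular $f$ with $f(\emptyset)=0$, together with distinct terminals $t_1,\dots,t_k\in V$. A partition $V_1,\dots,V_k$ of $V$ is *feasible* if $t_i\in V_i$ for all $i\in[k]$. We seek a partition attaining
$$\mathrm{OPT}(f):=\min\Big\{\sum_{i=1}^k f(V_i):\ V_1,\dots,V_k\text{ is feasible}\Big\}.$$

**Motivations and Connections.** Matroid rank functions and hypergraph coverage functions are monotone and submodular, so the problem includes natural partitioning problems for matrices, matroids, and hypergraphs [2]. It is itself a special case of matroid-constrained partitioning [1] and of monotone submodular cost allocation [10].

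**Approximability.** Zhao, Nagamochi, and Ibaraki [14] obtained the factor $2-2/k$ by greedy splitting. Chekuri and Ene [4] rounded a convex relaxation to get the factor $2$ without assuming monotonicity, and Ene, Vondrák, and Wu [7] sharpened this to $2-2/k$. The main result of Bi, Chandrasekaran, and Joshi [2, Theorems 1.1 and 1.2] places the approximability of Mono-Sub-MP between $10/9$ and $4/3$. We know of no other proof of either bound, and we reprove both here. Their separate results on graph coverage functions are outside our scope.

### 1.1 Results and Techniques

We begin with the upper bound.

**Theorem 1.1.** *There is a polynomial-time $\left(\frac43-\frac1{3k}\right)$-approximation algorithm for Mono-Sub-MP.*

The algorithm is the threshold rounding of [2], including their choice of the interval $[1/4,1]$. We break ties so that the last terminal receives whatever the others leave, as in Călinescu, Karloff, and Rabani [3].

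The analysis in [2] combines a three-case inequality, an element-by-element decomposition of integrals, and an identity from [4]. We instead note that the possible leftover sets form a chain, on which $f$ equals a linear lower bound. It then suffices to bound the probability that a single element is left over, which takes one line. The linear bound is Edmonds' greedy vector [5]. Marginal values of the same kind underlie the sums in [2, 4], and our shortcut is in the spirit of the convexity argument by which [7, Lemma 2.6] shortened [4].

The larger saving is in the lower bound.

**Theorem 1.2.** *Fix $\epsilon>0$. Approximating Mono-Sub-MP within a factor $4-2\sqrt2-\epsilon$ takes $2^{\Omega(n)}$ oracle queries. For $k=3$, approximating it within a factor $10/9-\epsilon$ takes $2^{\Omega(n)}$ queries. Both bounds hold for randomized algorithms, whether the factor is achieved in expectation or with constant probability.*

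The proof of the $10/9$ bound in [2] takes about thirty pages and lets $k\to\infty$. It passes through multilinear extensions and Vondrák's smoothing lemmas [13], and it analyzes symmetric partitions of a $k\times k$ grid by a long sequence of exchanges. We use a different instance, whose analysis is a double count.

Here is the instance for $k=3$. Join each pair of terminals by $m$ parallel edges, and let these edges be the non-terminal elements. A part pays $1$ for each of its edges and may also pay for other edges. It is fined $m$ unless it has paid for every edge at its terminal. If $r$ parts avoid the fine, then the edges between their terminals are paid for twice, so the total is at least
$$3m+\tbinom r2m+(3-r)m\ \ge\ 5m.$$
Now orient the edges secretly, and waive almost half the fine of a part that pays for all edges *entering* its terminal. Giving every edge to its head then costs about $4.5m$. An algorithm with few queries never sees the discount, and $5/4.5=10/9$.

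Comparing a randomly hidden function with a public one is a standard method [8, 12, 13]. The two orientations of an edge are the analogue of the transposed grid cells in [2, 7]. Our fines are directed hypergraph cut functions, which appear in oracle lower bounds in [11]. The closest hiding argument is due to Elmachtoub, Natura, and Neuwohner [6]. They avoid smoothing by defining both functions as minima and adding a small penalty to the hidden one; our parameter $b$ below plays the role of that penalty. Their theorem concerns allocation with connection costs and takes an instance with a large symmetry gap as its input. We do not use it, since for our instance it is enough to average two explicit sets.

| Mono-Sub-MP | Lower Bound | Upper Bound |
|---|---|---|
| Arbitrary $k$, from [2] | $10/9$ | $4/3$ |
| Arbitrary $k$, here | $4-2\sqrt2$ (Thm 1.2) | $4/3-1/(3k)$ (Thm 1.1) |
| $k=3$, here | $10/9$ (Thm 1.2) | $11/9$ (Thm 1.1) |

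*Table 1: Approximability in the evaluation oracle model.*

We use two outside facts without proof: the convex relaxation can be solved in polynomial time [4], and Hoeffding's inequality [9].

## 2 Monotone Submodular Multiway Partition

Section 2.1 proves Theorem 1.1 and Section 2.2 proves Theorem 1.2. They can be read independently.

### 2.1 Approximation Algorithm

The Lovász extension of $f$ at $x\in[0,1]^V$ is $\hat f(x):=\int_0^1 f(\{v:x(v)\ge\tau\})\,d\tau$. Chekuri and Ene [4] showed that an optimal solution of the following program can be found in polynomial time:
$$\mathrm{OPT}_{\rm frac}:=\min\Big\{\sum_{i=1}^k\hat f(x_i):\ x_i\in[0,1]^V,\ \ x_i(t_i)=1\ \ \forall i\in[k],\ \ \sum_{i=1}^k x_i(v)=1\ \ \forall v\in V\Big\}.$$
The indicator vectors of a feasible partition satisfy the constraints, so $\mathrm{OPT}_{\rm frac}\le\mathrm{OPT}(f)$. Given $x_1,\dots,x_k$, write $A_i(\tau):=\{v:x_i(v)\ge\tau\}$.

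> **Algorithm 1: Threshold Rounding**
> 1. Find an optimal solution $x_1,\dots,x_k$, and number the terminals so that $\hat f(x_k)$ is largest.
> 2. Draw $\theta$ uniformly from $[1/4,1]$.
> 3. For $i=1,\dots,k-1$, set $V_i:=A_i(\theta)\setminus(V_1\cup\dots\cup V_{i-1})$.
> 4. Set $V_k:=V\setminus\bigcup_{i<k}A_i(\theta)$ and return $V_1,\dots,V_k$.

The output is feasible because $t_j\in A_i(\theta)$ exactly when $i=j$.

**Theorem 2.1.** *The output of Algorithm 1 satisfies*
$$\mathbb E\Big[\sum_{i=1}^k f(V_i)\Big]\le\Big(\frac43-\frac1{3k}\Big)\mathrm{OPT}_{\rm frac}.$$

Every possible output arises from some $\theta\ge1/4$ among the at most $nk$ values $x_i(v)$. Trying all of these gives Theorem 1.1, with a deterministic algorithm.

The proof of Theorem 2.1 uses one classical fact, whose proof we include. For $w\in\mathbb R^V$, write $w(S):=\sum_{v\in S}w(v)$.

**Proposition 2.1** (Edmonds [5]). *For every chain $\mathcal C$ of subsets of $V$, there is a $w\in\mathbb R_{\ge0}^V$ such that $w(S)\le f(S)$ for all $S\subseteq V$, with equality for $S\in\mathcal C$.*

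*Proof.* Order $V$ so that every member of $\mathcal C$ is a prefix $P_j=\{v_1,\dots,v_j\}$, where $P_0=\emptyset$. Put $w(v_j):=f(P_j)-f(P_{j-1})$. Then $w\ge0$ by monotonicity, and $w(P_j)=f(P_j)$. For $v_j\in S$, submodularity gives $w(v_j)\le f(S\cap P_j)-f(S\cap P_{j-1})$. Summing over $v_j\in S$ gives $w(S)\le f(S)$. ∎

*Proof of Theorem 2.1.* Let $p(v):=\Pr[v\in V_k]$. For each $i<k$, the event $v\in V_k$ requires $\theta>x_i(v)$, so $p(v)\le\frac43(1-x_i(v))$. Since $x(1-x)\le\min\{x,1/4\}$,
$$p(v)=\sum_{i=1}^k x_i(v)\,p(v)\ \le\ x_k(v)+\frac43\sum_{i<k}\min\{x_i(v),\tfrac14\}.\tag{1}$$

The set $V_k$ grows with $\theta$, so its possible values form a chain. Take $w$ from Proposition 2.1 for this chain. For every $i\in[k]$ and $c\in[0,1]$,
$$\sum_{v}w(v)\min\{x_i(v),c\}=\int_0^c w(A_i(\tau))\,d\tau\le\int_0^c f(A_i(\tau))\,d\tau .$$
Multiply (1) by $w(v)\ge 0$, sum over $v$, and apply this bound with $c=1$ and $c=1/4$. We get
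$$\mathbb E[f(V_k)]=\sum_v w(v)p(v)\ \le\ \hat f(x_k)+\frac43\sum_{i<k}\int_0^{1/4}f(A_i(\tau))\,d\tau.\tag{2}$$

For $i<k$, monotonicity gives $\mathbb E[f(V_i)]\le\frac43\int_{1/4}^1 f(A_i(\tau))\,d\tau$. Adding these inequalities to (2) bounds the expected cost by
$$\hat f(x_k)+\frac43\sum_{i<k}\hat f(x_i)=\frac43\,\mathrm{OPT}_{\rm frac}-\frac13\hat f(x_k).$$
Finally, $\hat f(x_k)\ge\mathrm{OPT}_{\rm frac}/k$ by Step 1. ∎

**Remark 2.1.** The version in [2] resolves overlaps among $A_1(\theta),\dots,A_k(\theta)$ arbitrarily and adds $U:=V\setminus\bigcup_{i\le k}A_i(\theta)$ to the last part. Its cost is at most $f(U)+\sum_i f(A_i(\theta))$. The argument above, applied to $U$ with all $k$ indices treated alike, gives $\mathbb E[f(U)]\le\frac43\sum_{i\le k}\int_0^{1/4}f(A_i(\tau))\,d\tau$. This recovers the bound $\frac43\mathrm{OPT}_{\rm frac}$ of [2, Theorem 2.1] for every tie-breaking rule.

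### 2.2 Inapproximability

We define a public function $g$ and a hidden function $f$.

**Definition 2.1.** Fix integers $k\ge3$ and $q\ge1$, and a real $\delta\in(0,1/2]$. For an integer $m\ge1$, put $a:=qm/2$ and $b:=\delta m$, so that $0<b\le a$.

1. Let $(T,E)$ be the multigraph on $T=[k]$ with $m$ parallel edges between every two vertices. The ground set is $V:=T\cup E$, and the terminals are $t_i:=i$.
2. Orient the edges. Let $D_i$ be the set of edges incident to $i$, and let $H_i\subseteq D_i$ be the set of edges with head $i$.
3. For $Y\subseteq V$, let
$$d(Y):=|\{i\in Y\cap T: D_i\not\subseteq Y\}|,\qquad h(Y):=|\{i\in Y\cap T: H_i\not\subseteq Y\}|,$$
$$G(Y):=|Y\cap E|+2a\,d(Y),\qquad F(Y):=|Y\cap E|+(a+b)\,d(Y)+(a-b)\,h(Y).$$
4. For $S\subseteq V$, let
$$g(S):=\min_{S\subseteq Y\subseteq V}G(Y),\qquad f(S):=\min_{S\subseteq Y\subseteq V}F(Y).$$

The function $g$ does not depend on the orientation. We first check that both functions are legal inputs.

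**Lemma 2.1.** *The functions $f$ and $g$ are non-negative, monotone, and submodular, and they vanish on $\emptyset$.*

*Proof.* Only submodularity needs an argument. The functions $d$ and $h$ are sums of terms of the form $\mathbf 1[i\in Y]-\mathbf 1[Z\subseteq Y]$, with $Z=D_i\cup\{i\}$ or $Z=H_i\cup\{i\}$. Each term is a modular function minus a supermodular one, so $F$ and $G$ are submodular. If $Y$ and $Y'$ attain $f(S)$ and $f(S')$, then
$$f(S)+f(S')=F(Y)+F(Y')\ge F(Y\cup Y')+F(Y\cap Y')\ge f(S\cup S')+f(S\cap S').$$
The same argument applies to $g$. ∎

The next two theorems say that an algorithm with few queries to $f$ cannot beat $\mathrm{OPT}(g)$, although $\mathrm{OPT}(f)$ can be much smaller.

**Theorem 2.2.** *Consider a randomized algorithm for Mono-Sub-MP that makes at most $Q$ queries on instances with ground set $V$. There is an orientation for which the algorithm, run on $f$, returns a partition of cost less than $\mathrm{OPT}(g)$ with probability at most*
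$$\eta:=(Q+k)\,3^k e^{-4\delta^2m/k^2}.$$

**Theorem 2.3.** *For every orientation,*
$$\frac{\mathrm{OPT}(g)}{\mathrm{OPT}(f)}\ge\frac{\gamma(k,q)}{1+\delta},\qquad\text{where }\ \gamma(k,q):=1+\frac{q(k-q-1)}{k(k+q-1)}.$$

*Proof of Theorem 1.2.* Fix $k$ and $q$, write $\gamma=\gamma(k,q)$, and choose $\delta$ so that $\gamma/(1+\delta)>\gamma-\epsilon$. The ground set has size $n=k+\binom k2m=\Theta(m)$. Intermediate values of $n$ are reached by adding elements that do not affect the function.

Suppose that $Q\le e^{2\delta^2m/k^2}$. Then $\eta\to0$ as $n\to\infty$. By Theorems 2.2 and 2.3, on some instance the algorithm has ratio at least $\gamma/(1+\delta)$ with probability at least $1-\eta$. For large $n$, it therefore achieves the factor $\gamma-\epsilon$ neither with constant probability nor in expectation. So this factor requires $2^{\Omega(n)}$ queries.

It remains to choose $k$ and $q$. We have $\gamma(3,1)=10/9$. For $\rho=\sqrt2-1$,
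$$\lim_{k\to\infty}\gamma(k,\lfloor\rho k\rfloor)=1+\frac{\rho(1-\rho)}{1+\rho}=4-2\sqrt2 .$$
Since $\epsilon>0$ was arbitrary, both statements follow. ∎

#### 2.2.1 Lower Bound from a Hidden Orientation

Orient each edge independently and uniformly at random. We use Hoeffding's inequality [9] in the following form: if $X$ is a sum of at most $N$ independent $\{0,1\}$-valued random variables and $b>0$, then $\Pr[X<\mathbb E X-b]\le e^{-2b^2/N}$.

**Lemma 2.2.** *For every fixed $S\subseteq V$, we have $\Pr[f(S)\ne g(S)]\le3^ke^{-4\delta^2m/k^2}$.*

*Proof.* Since $h\le d$, we have $F\le G$, so $f(S)\le g(S)$ always holds. We prove that the reverse inequality holds with the stated probability.

Let $K:=S\cap T$. For $I\subseteq K$, put $S_I:=S\cup\bigcup_{i\in I}D_i$ and $H(I):=\bigcup_{i\in I}H_i$. Then
$$g(S)\le G(S_I)\le|S_I\cap E|+2a\,|K\setminus I|.\tag{3}$$
For $I\subseteq J\subseteq K$, consider the inequality
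$$|H(J)\setminus S_I|\ \ge\ \tfrac12|S_J\setminus S_I|-b\,|J\setminus I|.\tag{4}$$
If $I=J$, both sides are zero. Suppose that $I\ne J$. Each element of the fixed set $S_J\setminus S_I$ is an edge with an end in $J$, so it lies in $H(J)$ with probability at least $1/2$, independently of the others. Hence (4) fails with probability at most $e^{-2b^2/|E|}\le e^{-4\delta^2m/k^2}$. There are at most $3^k$ pairs $(I,J)$, so it suffices to prove $f(S)\ge g(S)$ when (4) holds for all of them.

Take any $Y\supseteq S$, and let
$$I:=\{i\in K:D_i\subseteq Y\},\qquad J:=\{i\in K:H_i\subseteq Y\}.$$
Then $I\subseteq J$ and $Y\supseteq S_I\cup H(J)$. By (4),
$$|Y\cap E|\ \ge\ |S_I\cap E|+|H(J)\setminus S_I|\ \ge\ \tfrac12|S_I\cap E|+\tfrac12|S_J\cap E|-b\,|J\setminus I|.$$
Also $d(Y)\ge|K\setminus I|$ and $h(Y)\ge|K\setminus J|$, so
$$(a+b)\,d(Y)+(a-b)\,h(Y)\ \ge\ a\,|K\setminus I|+a\,|K\setminus J|+b\,|J\setminus I|.$$
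Adding these two inequalities and applying (3) to $I$ and to $J$ gives
$$F(Y)\ \ge\ \tfrac12\big(|S_I\cap E|+2a|K\setminus I|\big)+\tfrac12\big(|S_J\cap E|+2a|K\setminus J|\big)\ \ge\ g(S).$$
Minimizing over $Y$ gives $f(S)\ge g(S)$. ∎

*Proof of Theorem 2.2.* Fix the algorithm's random bits and run it on $g$. Its queries and the $k$ parts of its output form a list of at most $Q+k$ sets, and this list does not depend on the orientation. By Lemma 2.2, $f$ agrees with $g$ on the whole list with probability at least $1-\eta$.

In that event, the run on $f$ receives the same answers and returns the same partition. The cost of this partition under $f$ equals its cost under $g$, which is at least $\mathrm{OPT}(g)$. Averaging over the random bits shows that some fixed orientation has the claimed property. ∎

#### 2.2.2 Gap Between the Optima

*Proof of Theorem 2.3.* The sets $V_i:=\{i\}\cup H_i$ form a feasible partition with $h(V_i)=0$ and $d(V_i)\le1$. Therefore
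$$0<\mathrm{OPT}(f)\le|E|+k(a+b)=\frac{mk}2(k+q-1+2\delta)\le(1+\delta)\,\frac m2\,k(k+q-1).\tag{5}$$

Now let $V_1,\dots,V_k$ be any feasible partition, and choose $Y_i\supseteq V_i$ with $g(V_i)=G(Y_i)$. Let $W:=\{i\in T:D_i\subseteq Y_i\}$ and $r:=|W|$. Every edge lies in at least one $Y_i$, and every edge with both ends in $W$ lies in at least two. For $i\notin W$ we have $d(Y_i)\ge1$, because $i\in Y_i$. Hence
$$\sum_{i=1}^k g(V_i)\ \ge\ m\binom k2+m\binom r2+mq(k-r)=\frac m2\Big[k(k+q-1)+q(k-q-1)+(r-q)(r-q-1)\Big].$$
A product of two consecutive integers is non-negative, so
$$\mathrm{OPT}(g)\ge\frac m2\big[k(k+q-1)+q(k-q-1)\big].\tag{6}$$
Dividing (6) by (5) completes the proof. ∎

**Remark 2.2.** The function $g$ is also an integrality gap instance for the relaxation in Section 2.1. Let $x_i$ equal $1$ on $i$, $1/2$ on $D_i$, and $0$ elsewhere. Then $\hat g(x_i)=\frac12g(\{i\}\cup D_i)+\frac12g(\{i\})\le\frac12|D_i|+a$, so the fractional cost is at most $\frac m2k(k+q-1)$. By (6), the gap is at least $\gamma(k,q)$. Taking $k=3$ and $q=m=1$ gives a gap of at least $10/9$ on six elements.
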